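# Sharp gap thresholds for strong convergence of Tseng's extragradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap $G_n=\langle F(z_n),z_n-u\rangle$ along the self-adaptive Tseng algorithm for Lipschitz quasimonotone variational inequalities in infinite-dimensional Hilbert spaces. Wang, Liu and Yang derive convergence rates from the condition $G_n\ge cn^{-\alpha}\|z_n-u\|^2$ with $0\le\alpha\le1$. We show that a positive nonincreasing modulus in place of $n^{-\alpha}$ guarantees strong convergence if and only if it is not summable. We also determine which positive, nonincreasing, convex sequences $\{a_n\}$ are exactly the gaps, relative to a Minty solution, of a run that fails to converge strongly. For quasimonotone operators the criterion is $\sum a_n<\infty$. For Lipschitz gradients of convex functions it is $\sum a_n<\infty$ together with $\sum\sqrt{a_n/n}=\infty$, and constant operators realize every such sequence. The first criterion rests on an explicit counterexample, a skew integral operator of rank two on the positive cone of $L^2(0,1)$. Finally, we find the best constant in the exponent of the convergence rate for $0<\alpha\le1$.

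## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The variational inequality problem $VI(C,F)$ asks for $u\in C$ with
$$\langle F(u),z-u\rangle\ge0,\quad\forall z\in C. \tag{1.1}$$
Its solution set is denoted by $S$. The set $S_D$ of Minty solutions consists of the points $u\in C$ with
$$\langle F(z),z-u\rangle\ge0,\quad\forall z\in C. \tag{1.2}$$
One always has $S_D\subseteq S$, with equality when $F$ is monotone.

The extragradient methods of Korpelevich [1] and Tseng [2] are standard for monotone Lipschitz problems. Liu and Yang [3] equipped Tseng's method with a self-adaptive step size. They proved weak convergence for a class of quasimonotone operators with finitely many zeros in $C\setminus S_D$. Wang, Liu and Yang [4] relaxed this finiteness assumption and obtained strong convergence from growth conditions along the projected iterates $z_n$. If $u$ is the weak limit, their condition for rates is
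$$\liminf_{n\to\infty}\frac{n^\alpha\langle F(z_n),z_n-u\rangle}{\|z_n-u\|^2}>0. \tag{1.3}$$
It gives a $Q$-linear rate for $\alpha=0$, a stretched exponential rate for $0<\alpha<1$, and a polynomial rate for $\alpha=1$.

Weak convergence without strong convergence has a long history in convex minimization. Examples were given by Baillon [5] for gradient flows, by Güler [6] for the proximal point algorithm, and by Hundal [7] for alternating projections. Bauschke and Tung [8, 9] recently used a Gaussian curve to construct examples in which even the Cesàro means fail to converge strongly. The orbits in [9] can also be read as projected gradient and proximal point sequences, and an example for FISTA appears in [10].

The decay of objective values was studied by Siegel and Wojtowytsch [11]. They showed that the excess energy $g$ of a convex gradient flow with a minimizer is integrable, and that in Hilbert space it can dominate any decreasing integrable function for large times. In finite dimensions it must also satisfy $\int\sqrt{-g'}<\infty$. Their slow examples in Hilbert space are quadratic and converge strongly. To our knowledge, none of these works determines which gap sequences can accompany a failure of strong convergence.

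Condition (1.3) therefore raises two problems.

**(P1)** Can the range $\alpha\le1$ be enlarged, and can the resulting rates be improved?

**(P2)** Suppose that the whole sequence $G_n=\langle F(z_n),z_n-u\rangle$ is known, where $u\in S_D$. When does it force strong convergence?

We answer (P1) for nonincreasing moduli. Every summable one admits a counterexample with a constant operator, a bounded feasible set and a unique solution. For $0<\alpha\le1$, the constant in the exponent obtained in [4] can be at least doubled, and we find its optimal value.

We answer (P2) for positive nonincreasing convex sequences, and the answer depends on the class of operators. Under the standing assumptions of [4], every summable sequence of this kind occurs without strong convergence. For Lipschitz gradients of convex functions, exactly those summable sequences with $\sum\sqrt{G_n/n}=\infty$ occur. In this class, a gap of order $1/(n\log^\beta n)$ is therefore compatible with failure of strong convergence precisely when $1<\beta\le2$. Our constructions work for every choice of the algorithm's parameters, and the problems constructed may depend on that choice.

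Section 2 contains definitions and auxiliary lemmas, and Section 3 recalls the algorithm and its assumptions. Problem (P2) is treated in Section 4 and problem (P1) in Section 5. Section 6 gives examples, including a consequence for gradient flows.

## 2 Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. We put $a_+=\max\{a,0\}$ and denote the metric projection onto $C$ by $P_C$.

**Definition 2.1.** A mapping $F:H\to H$ is

(i) *monotone* if $\langle F(p)-F(q),p-q\rangle\ge0$ for all $p,q\in H$;

(ii) *quasimonotone* if $\langle F(p),q-p\rangle>0$ implies $\langle F(q),q-p\rangle\ge0$ for all $p,q\in H$.

The following characterization is standard.

**Lemma 2.1.** *A point $z\in C$ equals $P_C(v)$ if and only if $\langle v-z,p-z\rangle\le0$ for all $p\in C$. If $C$ is a cone and $z=P_C(v)$, then $\langle v-z,z\rangle=0$.*

**Definition 2.2.** A *profile* is a convex Lipschitz function $g:[0,\infty)\to(0,\infty)$ with $\int_0^\infty g<\infty$. It is *critical* if $\int_0^\infty\sqrt{g(t)/t}\,dt=\infty$.

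For a profile $g$, let $\sigma$ be the negative of its right derivative. Then $\sigma$ is positive, bounded and nonincreasing, it tends to zero, and
$$g(t)=\int_t^\infty\sigma(\tau)\,d\tau,\qquad \int_0^\infty t\sigma(t)\,dt=\int_0^\infty g(t)\,dt<\infty. \tag{2.1}$$

**Lemma 2.2.** *A profile is critical if and only if $\int_0^\infty\sqrt\sigma=\infty$.*

*Proof.* Since $\sigma$ is nonincreasing,
$$t\sigma(2t)\le g(t)\le\sum_{i\ge0}2^it\,\sigma(2^it).$$
Divide by $t$, take square roots and integrate. By subadditivity of the square root,
$$\frac12\int_0^\infty\sqrt\sigma\le\int_0^\infty\sqrt{g(t)/t}\,dt\le\Big(\sum_{i\ge0}2^{-i/2}\Big)\int_0^\infty\sqrt\sigma.\qquad\square$$

The next lemma projects successively onto rays through a curve on the unit sphere. This mechanism goes back to Hundal [7], and the use of a Gaussian curve is taken from Bauschke and Tung [8, 9]. We include a proof because we need prescribed side lengths.

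**Lemma 2.3.** *Let $\rho>0$, and let $\ell_k>0$ $(k\ge1)$ satisfy $\sum\ell_k^2<\infty$ and $\sum\ell_k=\infty$. There are points $y_0,y_1,\dots$ and unit vectors $\eta_1,\eta_2,\dots$ in $L^2(\mathbb R)$ such that $y_k\rightharpoonup0$, $\|y_k\|\to\rho$, and*
$$y_{k-1}-y_k=\ell_k\eta_k,\qquad\langle\eta_k,y_k\rangle=0,\qquad\langle\eta_k,y_j\rangle\le0\quad(j\ge k). \tag{2.2}$$

*Proof.* The functions $\gamma_a(\omega)=(4/\pi)^{1/4}\exp(-2(\omega-a)^2)$ satisfy $\langle\gamma_a,\gamma_b\rangle=\exp(-(a-b)^2)$, and $\gamma_a\rightharpoonup0$ as $a\to\infty$. Define
$$R_k=\Big(\rho^2+\sum_{j>k}\ell_j^2\Big)^{1/2},\quad \delta_k=\sqrt{\log(R_{k-1}/R_k)},\quad b_k=\sum_{j=1}^k\delta_j,\quad y_k=R_k\gamma_{b_k}.$$
Since $\delta_k^2=\frac12\log(1+\ell_k^2/R_k^2)\sim\ell_k^2/(2\rho^2)$, we have $b_k\to\infty$. Hence $y_k\rightharpoonup0$ and $\|y_k\|\to\rho$.

For $j\ge k$, put $d=b_j-b_k\ge0$. From $R_{k-1}=R_k\exp(\delta_k^2)$ we get
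$$\langle y_{k-1}-y_k,y_j\rangle=R_jR_k\exp(-d^2)\big(\exp(-2d\delta_k)-1\big)\le0,$$
with equality for $j=k$. This equality gives $\|y_{k-1}-y_k\|^2=R_{k-1}^2-R_k^2=\ell_k^2$. Take $\eta_k=(y_{k-1}-y_k)/\ell_k$. $\square$

## 3 Method and Assumptions

The standing assumptions of [4] are the following.

**(A1)** $S_D\ne\emptyset$.

**(A2)** $F$ is quasimonotone and $L$-Lipschitz on $H$ for some $L>0$.

**(A3)** $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous.

**(A4)** Let $A=\{p\in C:F(p)=0\}\setminus S_D$. For each $u\in S_D$ there is $\delta>0$ such that the points $y\in A\cup\{u\}$ have pairwise disjoint neighbourhoods of the form $\{x:|\langle v_i,x-y\rangle|<\delta,\ i=1,\dots,m\}$, with unit vectors $v_i$.

**Remark 3.1.** If $F$ is continuous, affine and monotone and $S\neq\emptyset$, then (A1)–(A4) hold. Indeed, $S=S_D$, so $A=\emptyset$, and $\|F(\cdot)\|$ is convex and continuous. All our counterexamples for the algorithm are of this type.

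**Algorithm 3.1** (Liu and Yang [3]).

*Step 0.* Choose $u_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and a summable sequence $\xi_n\ge0$. Set $n=1$.

*Step 1.* Set $z_n=P_C(u_n-\lambda_nF(u_n))$. If $z_n=u_n$ or $F(z_n)=0$, stop, since $z_n\in S$.

*Step 2.* Set $u_{n+1}=z_n+\lambda_n(F(u_n)-F(z_n))$.

*Step 3.* Set
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|u_n-z_n\|}{\|F(u_n)-F(z_n)\|},\ \lambda_n+\xi_n\Big\},$$
where a fraction with zero denominator is $+\infty$. Increase $n$ by one and go to Step 1.

A *run* is an execution that does not stop. Under (A1)–(A4), every run converges weakly to a point of $S$ [4, Lemma 4.5]. The *gap sequence* of a run relative to $u\in C$ is
$$G_n(u)=\langle F(z_n),z_n-u\rangle.$$

From now on $\lambda_1$, $\mu$ and $\{\xi_n\}$ are arbitrary but fixed. Put
$$\bar\lambda_n=\lambda_1+\sum_{k<n}\xi_k,\qquad\Lambda=\lim_{n\to\infty}\bar\lambda_n,\qquad t_n=\sum_{k=1}^n\bar\lambda_k,\qquad t_0=0.$$
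Thus $t_n\le\Lambda n$ and $t_n/n\to\Lambda$. By Step 3,
$$\lambda_n=\bar\lambda_n\ \text{ for all }n\quad\text{if }F\text{ is }(\mu/\Lambda)\text{-Lipschitz}. \tag{3.1}$$

We also write $r_n=u_n-z_n$, $d_n=u_{n+1}-z_n$ and $\nu=(1-\mu^2)/2$. The next lemma collects the usual estimates [3, 4] and records a case of equality.

**Lemma 3.1.** *Let $F$ be $L$-Lipschitz. Along every run, $\lambda_n\le\Lambda$ and $\lambda_n\to\lambda$ for some $\lambda>0$. For all $p\in C$,*
$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\|r_n\|^2+\|d_n\|^2-2\lambda_nG_n(p), \tag{3.2}$$
*with equality if $C$ is a cone and $p=0$. Moreover, there is $N$ such that*
$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\nu\|r_n\|^2-2\lambda_nG_n(p),\quad\forall n\ge N,\ p\in C. \tag{3.3}$$
*If $u\in S_D$, then $G_n(u)\ge0$, $\sum G_n(u)<\infty$ and $\sum\|r_n\|^2<\infty$.*

*Proof.* By Step 3, $\min\{\lambda_1,\mu/L\}\le\lambda_n\le\Lambda$, and $\lambda_n-\sum_{k<n}\xi_k$ is nonincreasing. This proves the assertions about the steps.

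Expanding both squares around $z_n$ gives
$$\|u_{n+1}-p\|^2-\|u_n-p\|^2=\|d_n\|^2-\|r_n\|^2+2\langle d_n-r_n,z_n-p\rangle.$$
Here $d_n-r_n=-\lambda_nF(z_n)-(u_n-\lambda_nF(u_n)-z_n)$, so Lemma 2.1 yields (3.2) and its case of equality. Since $\|d_n\|\le\mu(\lambda_n/\lambda_{n+1})\|r_n\|$, we obtain (3.3). The last assertion follows from (1.2) by summing (3.3) with $p=u$. $\square$

## 4 Strong Convergence

### 4.1 A counterexample with zero gap

In this subsection,
$$H=L^2(0,1),\qquad C=\{x:x\ge0\text{ a.e.}\},\qquad (Kx)(\omega)=\int_0^1(\omega-s)x(s)\,ds, \tag{4.1}$$
and we take
$$F=\frac\mu\Lambda K,\qquad u_1(\omega)=\Big(\frac1{36}-\omega\Big)_+. \tag{4.2}$$
The operator $K$ is skew, its range consists of affine functions, and
$$\|Kx\|_\infty\le\|x\|_1,\qquad\|Kx\|_\infty\le\tfrac12\|x\|_\infty. \tag{4.3}$$
In particular $\|K\|\le1$, so (3.1) applies. Thus $\lambda_nF=\tau_nK$, where $\tau_n=\mu\bar\lambda_n/\Lambda\in(0,1)$ is nondecreasing.

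We have $S=S_D=\{0\}$. Indeed, a solution $x$ must satisfy $Kx\ge0$, whereas $Kx$ is negative near $\omega=0$ for every nonzero $x\in C$.

A *tent* of height $b>0$ and width $h\in(0,1]$ is the function $z(\omega)=b(1-\omega/h)_+$. Its mass is $m=\|z\|_1=bh/2$, and
$$(Kz)(\omega)=m\Big(\omega-\frac h3\Big),\qquad\|z\|=\frac{2m}{\sqrt{3h}}. \tag{4.4}$$
Put $z_0=u_1$ and $d_0=0$, so that $u_{n+1}=z_n+d_n$ for all $n\ge0$.

**Lemma 4.1.** *The algorithm does not stop. For every $n\ge0$, the function $z_n$ is a tent of width $h_n\le1/36$ and mass $m_n$, the function $d_n$ is affine, and*
$$\|d_n\|_\infty\le4\tau_{n+1}m_nh_n^2. \tag{4.5}$$
*Moreover,*
$$h_n-h_{n+1}\ge\frac{\tau_{n+1}h_n^3}{16},\qquad\|r_{n+1}\|\le2\tau_{n+1}m_nh_n^{3/2}. \tag{4.6}$$

*Proof.* The assertions about $z_n$ and $d_n$ hold for $n=0$. Assume them for $n$. Write $b,h,m$ for the height, width and mass of $z_n$, and let $\tau=\tau_{n+1}$. Since $P_C(x)=x_+$, we have $z_{n+1}=(z_n+q)_+$, where
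$$q=-\tau m\Big(\omega-\frac h3\Big)+d_n-\tau Kd_n$$
is affine. By (4.3) and (4.5),
$$\|d_n-\tau Kd_n\|_\infty\le6\tau mh^2\le\frac{\tau mh}6.$$
Consequently,
$$q(0)>0,\qquad|q|\le\tau mh\ \text{ on }[0,h],\qquad q\le-\frac{\tau mh}2\ \text{ on }[h,1]. \tag{4.7}$$

Thus $z_n+q$ is affine on $[0,h]$, positive at $0$ and negative on $[h,1]$. Hence $z_{n+1}$ is a tent. In particular $z_{n+1}\notin S$, so the algorithm does not stop. The new height $b'$ and width $h'$ satisfy
$$b'=b+q(0),\qquad \frac h{h'}-1=\frac{|q(h)|}{b'}.$$
Since $mh=bh^2/2$, the bounds (4.7) give $b\le b'\le2b$ and
$$\frac{\tau h^2}8\le\frac h{h'}-1\le\frac{h^2}2.$$
It follows that $h/2\le h'<h$ and $h-h'\ge\tau h^3/16$. The new mass $m'=b'h'/2$ satisfies
$$m'h'^2\ge(1+h^2/2)^{-3}mh^2\ge\tfrac34mh^2.$$

The difference $z_n-z_{n+1}$ vanishes outside $[0,h]$, and by (4.7) its absolute value is at most $\tau mh$. As $r_{n+1}=d_n+z_n-z_{n+1}$, we obtain
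$$\|r_{n+1}\|\le4\tau mh^2+\tau mh^{3/2}\le2\tau mh^{3/2}.$$
Finally, $d_{n+1}=\tau Kr_{n+1}$ is affine, and (4.3) gives
$$\|d_{n+1}\|_\infty\le\tfrac12\|d_n\|_\infty+\|z_n-z_{n+1}\|_1\le3\tau mh^2\le4\tau_{n+2}m'h'^2.$$
This completes the induction. $\square$

**Theorem 4.1.** *For the problem and initial point (4.1)–(4.2), Algorithm 3.1 satisfies $G_n(0)=0$ for all $n$, and*
$$u_n\rightharpoonup0,\qquad\lim_{n\to\infty}\|u_n\|^2\ge\frac{19}{20}\|u_1\|^2.$$

*Proof.* The gap vanishes because $K$ is skew. By (4.4) and (4.5),
$$\|u_{n+1}\|\ge\frac{2m_n}{\sqrt{3h_n}}-4m_nh_n^2\ge\frac{m_n}{\sqrt{h_n}}. \tag{4.8}$$
Hence (4.6) gives $\|r_{n+1}\|\le2\tau_{n+1}h_n^2\|u_{n+1}\|$. Equality holds in (3.2) for $p=0$, and $\|d_{n+1}\|\le\|r_{n+1}\|$. Therefore
$$(1-4\tau_{n+1}^2h_n^4)\|u_{n+1}\|^2\le\|u_{n+2}\|^2\le\|u_{n+1}\|^2,\quad n\ge0. \tag{4.9}$$
By (4.6), $\sum_{n\ge0}\tau_{n+1}h_n^3\le16h_0$. Thus
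$$\sum_{n\ge0}4\tau_{n+1}^2h_n^4\le64h_0^2<\frac1{20}.$$
Multiplying the left inequalities in (4.9) proves the bound on the limit.

Since $\tau_n\ge\tau_1>0$, we also have $h_n\to0$. By (4.8) and (4.9), $m_n\le\sqrt{h_n}\|u_1\|\to0$. So $u_{n+1}=z_n+d_n$ tends to zero in $L^1$. As it is bounded in $L^2$, it tends weakly to zero in $L^2$. $\square$

### 4.2 Gradient operators

For gradients of convex functions, a sufficiently small gap does force strong convergence. The property we use is the following.

**(G)** There are $u\in C$ and $\kappa>0$ such that $\langle F(q),p-q\rangle\le\kappa\langle F(p),p-u\rangle$ for all $p,q\in C$.

Taking $p=u$ shows that $u\in S_D$. If $F=\nabla f$ with $f$ convex, then (G) holds with $\kappa=1$ for every $u\in S$, because
$$\langle\nabla f(q),p-q\rangle\le f(p)-f(q)\le f(p)-f(u)\le\langle\nabla f(p),p-u\rangle.$$
It then also holds for $\varphi\nabla f$ whenever the function $\varphi$ lies between two positive constants. Such operators are quasimonotone but need not be monotone.

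**Theorem 4.2.** *Let $F$ be Lipschitz and satisfy (G). If a run satisfies $\sum\sqrt{G_n(u)/n}<\infty$, then it converges strongly to a point of $S$.*

*Proof.* Let $N\le m\le n\le4m$. Condition (G) gives $-G_k(z_m)\le\kappa G_m(u)$ for every $k$. Summing (3.3) with $p=z_m$ over $k=m,\dots,n-1$, we get
$$\|u_n-z_m\|^2\le\|r_m\|^2+6\Lambda\kappa mG_m(u).$$
Hence
$$\|u_n-u_m\|\le\beta_m:=2\|r_m\|+\sqrt{6\Lambda\kappa mG_m(u)}. \tag{4.10}$$
Lemma 3.1 and the Cauchy–Schwarz inequality give $\sum\|r_m\|/m<\infty$. Together with the hypothesis, this yields $\sum\beta_m/m<\infty$.

Let $m_k$ minimize $\beta_m$ over $2^k\le m<2^{k+1}$. The sum of $1/m$ over this block is at least $1/2$, so $\sum_k\beta_{m_k}<\infty$. Since $m_{k+1}<4m_k$, inequality (4.10) shows that, for large $k$,
$$\|u_n-u_{m_k}\|\le\beta_{m_k}\quad\text{whenever }m_k\le n\le m_{k+1}.$$
Thus $\{u_n\}$ is a Cauchy sequence. As $r_n\to0$, its limit $\bar u$ satisfies $\bar u=P_C(\bar u-\lambda F(\bar u))$, that is, $\bar u\in S$. $\square$

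### 4.3 Constant operators with a prescribed gap

We now show that Theorem 4.2 is sharp. Any profile can be realized by a strongly convergent curve in an $L^2$ space. When the profile is critical, we select orthogonal components of its velocity that act at well separated times and have infinite total length. We then redirect them along the polygon of Lemma 2.3. This destroys strong convergence and leaves the speed and the gap unchanged.

**Lemma 4.2.** *Let $g$ be a critical profile. There are bounded intervals $I_k\subset[0,\infty)$ with $\inf I_{k+1}>\sup I_k+\Lambda$, and an orthonormal sequence $\{\psi_k\}$ of functions of mean zero in $L^2(0,\sigma(0))$, with the following properties.*

(i) *The function $\phi_k(t):=\int_0^{\sigma(t)}\psi_k(\omega)\,d\omega$ is nonnegative and vanishes outside $I_k$.*

(ii) *The numbers $\ell_k:=\int_0^\infty\phi_k$ are positive, $\sum\ell_k^2<\infty$ and $\sum\ell_k=\infty$.*

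*Proof.* For $j\in\mathbb Z$, let
$$E_j=\{t\ge0:4^{-j-1}<\sigma(t)\le4^{-j}\}.$$
These are bounded intervals, possibly empty, which partition $[0,\infty)$ from left to right. They are empty for all sufficiently negative $j$. Write $|E_j|$ for their lengths. Since $\int_{E_j}t\sigma(t)\,dt\ge4^{-j}|E_j|^2/8$, formula (2.1) and Lemma 2.2 give
$$\sum_j4^{-j}|E_j|^2<\infty,\qquad\sum_j2^{-j}|E_j|=\infty. \tag{4.11}$$

Let $J$ be the set of $j$ with $|E_j|>\Lambda$ and $4^{1-j}\le\sigma(0)$. The indices outside $J$ contribute a finite amount to the second series. List $J$ in increasing order and split it into four subsequences by taking every fourth element. One of them, say $j_1<j_2<\cdots$, satisfies $\sum_k2^{-j_k}|E_{j_k}|=\infty$. Put
$$I_k=E_{j_k-1}\cup E_{j_k}\cup E_{j_k+1}.$$
Three elements of $J$ lie strictly between $j_k$ and $j_{k+1}$. If $j$ is the middle one, then $j_k+2\le j\le j_{k+1}-2$. So $E_j$ lies between $I_k$ and $I_{k+1}$, which gives the required separation.

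Let $\chi$ be the continuous function that vanishes outside $(1/16,4)$, equals a constant $\chi_*>0$ on $[1/4,1]$, and is affine on each of the two remaining intervals. Choose $\chi_*$ so that $\int(\chi')^2=1$. Define
$$\chi_k(\omega)=2^{-j_k}\chi(4^{j_k}\omega),\qquad\psi_k=\chi_k'.$$
The $\psi_k$ have norm one, mean zero and disjoint supports in $[0,\sigma(0)]$. Moreover $\phi_k(t)=\chi_k(\sigma(t))$, which proves (i). Finally,
$$\chi_*2^{-j_k}|E_{j_k}|\le\ell_k\le\chi_*2^{-j_k}\big(|E_{j_k-1}|+|E_{j_k}|+|E_{j_k+1}|\big).$$
So (ii) follows from (4.11) and the choice of $\{j_k\}$. $\square$

**Theorem 4.3.** *Let $H$ be infinite-dimensional, let $g$ be a profile, and let $\rho\ge0$. If $\rho>0$, assume that $g$ is critical. Then there are a vector $e\ne0$, a bounded closed convex set $C\ni0$ and a Lipschitz curve $x:[0,\infty)\to C$ such that*

(i) *$P_C(x(t)-\lambda e)=x(t+\lambda)$ for all $t\ge0$ and $0\le\lambda\le\Lambda$;*

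(ii) *$\langle e,x(t)\rangle=g(t)$ and $\|x(t)\|^2=\rho^2+2\int_t^\infty g$ for all $t\geq 0$;*

(iii) *$x(t)\rightharpoonup0$ as $t\to\infty$;*

(iv) *$\langle e,p\rangle>0$ for all $p\in C\setminus\{0\}$.*

*In particular, for $F\equiv e$ we have $S=S_D=\{0\}$, and the run from $u_1=x(0)$ satisfies*
$$u_{n+1}=z_n=x(t_n),\qquad G_n(0)=g(t_n). \tag{4.12}$$

*Proof.* We work in $L^2(0,\sigma(0))\times L^2(\mathbb R)$, which is isometric to a closed subspace of $H$.

**Step 1: a strongly convergent curve.** Let $w_0(t)$ be the indicator function of $(0,\sigma(t))$. Then
$$\langle w_0(s),w_0(t)\rangle=\sigma(\max\{s,t\}),\qquad\Big\|\int_a^bw_0(\tau)\,d\tau\Big\|^2=2\int_a^b(\tau-a)\sigma(\tau)\,d\tau.$$
By (2.1), the improper integral $x_0(t)=\int_t^\infty w_0(\tau)\,d\tau$ converges in norm, and $x_0(t)\to0$. Writing $\mathbf 1$ for the constant function one, we have
$$\langle\mathbf 1,x_0(t)\rangle=g(t),\qquad\langle w_0(s),x_0(t)\rangle=g(t)\quad(s\le t). \tag{4.13}$$

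**Step 2: redirection.** Suppose that $\rho>0$. Take $I_k,\psi_k,\phi_k,\ell_k$ from Lemma 4.2, and then $y_k,\eta_k$ from Lemma 2.3. Let $Q$ be the orthogonal projection onto $\{\psi_k:k\ge1\}^\perp$, and put
$$y(t)=y_0-\sum_k\Big(\int_0^t\phi_k\Big)\eta_k.$$
The sum is finite on bounded time intervals. By (2.2),
$$y(t)=y_k+\Big(\int_t^\infty\phi_k\Big)\eta_k\quad\text{for }\inf I_k\le t\le\inf I_{k+1}. \tag{4.14}$$
For these $t$, the point $y(t)$ lies on the segment from $y_{k-1}$ to $y_k$. Since $\ell_k\to0$, we get $y(t)\rightharpoonup0$ and $\|y(t)\|\to\rho$.

If $\rho=0$, let $Q$ be the identity, put $y\equiv0$, and read all sums over $k$ as empty.

In both cases define
$$e=(\mathbf 1,0),\qquad x(t)=(Qx_0(t),y(t)),\qquad w(t)=\Big(Qw_0(t),\sum_k\phi_k(t)\eta_k\Big).$$
Then (iii) holds and $\|x(t)\|\to\rho$. We have $Q\mathbf 1=\mathbf 1$ and $\langle\psi_k,w_0(t)\rangle=\phi_k(t)$, and at each time at most one $\phi_k$ is nonzero. Therefore
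$$x(s)-x(t)=\int_s^tw(\tau)\,d\tau,\qquad\|w(t)\|^2=\sigma(t),\qquad\langle e,x(t)\rangle=g(t). \tag{4.15}$$
In particular, $x$ is Lipschitz.

**Step 3: the main inequality.** We claim that, for all $s,t\ge0$,
$$\langle w(s),x(t)\rangle\le g(t),\quad\text{with equality if }s\le t\le s+\Lambda. \tag{4.16}$$

*Case I: $s\le t$.* By (4.13),
$$\langle w(s),x(t)\rangle-g(t)=\sum_k\phi_k(s)\Big[\langle\eta_k,y(t)\rangle-\int_t^\infty\phi_k\Big].$$
Only an index $k$ with $s\in I_k$ can contribute. If $t\le\inf I_{k+1}$, its bracket is zero by (4.14) and $\langle\eta_k,y_k\rangle=0$. This covers all $t\le s+\Lambda$. If $t>\inf I_{k+1}$, then $y(t)$ is a convex combination of points $y_j$ with $j\ge k$, so the bracket is nonpositive by (2.2).

*Case II: $t<s$.* By Case I, (4.15) and the monotonicity of $\sigma$,
$$\langle w(s),x(t)\rangle=g(s)+\int_t^s\langle w(s),w(\tau)\rangle\,d\tau\le g(s)+\int_t^s\sqrt{\sigma(s)\sigma(\tau)}\,d\tau\le g(t).$$

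This proves (4.16). It follows that $\frac d{dt}\|x(t)\|^2=-2\langle w(t),x(t)\rangle=-2g(t)$ almost everywhere. Since $\|x(t)\|\to\rho$, this completes (ii).

**Step 4: the feasible set.** Let $C$ be the closed convex hull of $\{x(t):t\ge0\}$. It is bounded by (ii) and contains $0$ by (iii). By (4.15) and (4.16),
$$\langle e-w(s),p\rangle\ge0,\quad\forall p\in C,\ s\ge0.$$
If $0\le\lambda\le\Lambda$ and $t\le s\le t+\lambda$, equality holds for $p=x(t+\lambda)$. Hence, for every $p\in C$,
$$\langle x(t)-\lambda e-x(t+\lambda),\,p-x(t+\lambda)\rangle=-\int_t^{t+\lambda}\langle e-w(s),p\rangle\,ds\le0.$$
Lemma 2.1 gives (i).

Clearly $\langle e,\cdot\rangle\ge0$ on $C$. Suppose that $p\in C$ and $\langle e,p\rangle=0$, and let $\varepsilon>0$. By (iii), there is $T$ with $\langle p,x(t)\rangle\le\varepsilon$ for $t\ge T$. With $M=\|p\|\|x(0)\|/g(T)$, we then have
$$\langle p,x(t)\rangle\le\varepsilon+M\langle e,x(t)\rangle,\quad\forall t\ge0.$$
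This inequality extends from the curve to its closed convex hull. Evaluating it at $p$ gives $\|p\|^2\le\varepsilon$. Thus $p=0$, and (iv) follows.

Finally, let $F\equiv e$. Then (iv) gives $S=S_D=\{0\}$, and (3.1), (i) and (ii) give (4.12). The algorithm does not stop because $x(t_n)\ne0$. $\square$

### 4.4 The possible gap sequences

Call a sequence $\{a_n\}_{n\ge1}$ *admissible* if $a_n>0$ and the numbers $(a_n-a_{n+1})/\bar\lambda_{n+1}$ are nonnegative and nonincreasing. Since $\bar\lambda_n$ is nondecreasing, every positive nonincreasing convex sequence is admissible.

We say that a problem *realizes $\{a_n\}$ without strong convergence* if it has a run that does not converge strongly and a point $u\in S_D$ with $G_n(u)=a_n$ for all $n$.

**Theorem 4.4.** *Let $H$ be infinite-dimensional and let $\{a_n\}$ be admissible.*

(i) *Some problem satisfying (A1)–(A4) realizes $\{a_n\}$ without strong convergence if and only if*
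$$\sum_na_n<\infty.$$
*In that case $F$ can be taken affine and monotone.*

(ii) *Some problem in which $F$ is the Lipschitz gradient of a convex function realizes $\{a_n\}$ without strong convergence if and only if*
$$\sum_na_n<\infty\quad\text{and}\quad\sum_n\sqrt{a_n/n}=\infty.$$
*In that case $F$ can be taken constant and $C$ bounded.*

*In both constructions $S=S_D=\{0\}$, $u_n\rightharpoonup0$, and $\|u_n\|$ has a positive limit.*

*Proof.* Necessity follows from Lemma 3.1 and Theorem 4.2.

For sufficiency, assume that $\sum a_n<\infty$. Let $g$ satisfy $g(t_n)=a_n$ for $n\ge1$ and be affine on $[0,t_2]$ and on each $[t_n,t_{n+1}]$. By admissibility, $g$ is positive, nonincreasing, convex and Lipschitz. Moreover,
$$\int_{t_n}^{t_{n+1}}g\le\Lambda a_n,\qquad\int_{t_{n-1}}^{t_n}\sqrt{g(t)/t}\,dt\ge\lambda_1\sqrt{\frac{a_n}{\Lambda n}}.$$
Thus $g$ is a profile, and it is critical under the conditions of (ii). Theorem 4.3 with $\rho=1$ proves (ii).

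For (i), apply Theorem 4.3 with $\rho=0$ in a separable space, obtaining a set $C_g$, a vector $e$ and a curve $x$. Let $C_+$ be the cone in (4.1). On the product space take
$$C=C_+\times C_g,\qquad F(p,q)=\Big(\frac\mu\Lambda Kp,\ e\Big).$$
Start from the pair formed by the initial point in (4.2) and $x(0)$. The operator is affine, monotone and $(\mu/\Lambda)$-Lipschitz, and $0$ is the only solution. By (3.1) the steps are $\bar\lambda_n$, so the two components follow the runs of Theorems 4.1 and 4.3. Their gaps add up to $0+g(t_n)=a_n$. Both components tend weakly to zero, the norm of the first has a positive limit, and the norm of the second tends to zero.

To place this problem in $H$, identify the product with a closed subspace $V$ and replace $F$ by $F\circ P_V$. Remark 3.1 gives (A1)–(A4). $\square$

**Remark 4.1.** For constant operators, admissibility is automatic. Hence part (ii) lists all sequences that they realize without strong convergence. To see this, let $F\equiv e$ and put $v_n=(z_{n-1}-z_n)/\bar\lambda_n$ for $n\ge2$. Apply Lemma 2.1 to $z_n=P_C(z_{n-1}-\bar\lambda_ne)$ with $p=z_{n-1}$ and with $p=z_{n+1}$. This gives
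$$\|v_n\|^2\le\langle e,v_n\rangle,\qquad\langle e,v_{n+1}\rangle\le\langle v_n,v_{n+1}\rangle\le\sqrt{\langle e,v_n\rangle\langle e,v_{n+1}\rangle}.$$
So $\langle e,v_n\rangle=(G_{n-1}(u)-G_n(u))/\bar\lambda_n$ is nonnegative and nonincreasing. If some gap is zero, all later gaps are zero, and Theorem 4.2 gives strong convergence.

## 5 Convergence Rate

We return to condition (1.3). Given a positive nonincreasing sequence $\{\theta_n\}$, a run and a point $u\in C$, consider the following condition.

**(B$_\theta$)** There is $c>0$ such that $G_n(u)\ge c\,\theta_n\|z_n-u\|^2$ for all large $n$.

Condition (1.3), called (A5′) in [4], corresponds to $\theta_n=n^{-\alpha}$ with $u$ the weak limit of the run.

### 5.1 The threshold

**Theorem 5.1.** *Let $\{\theta_n\}$ be positive and nonincreasing.*

(i) *If $\sum\theta_n=\infty$ and $F$ is Lipschitz, then every run satisfying (B$_\theta$) converges strongly to $u$.*

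(ii) *If $\sum\theta_n<\infty$ and $H$ is infinite-dimensional, there is a problem with constant $F$, bounded $C$ and $S=S_D=\{0\}$ that has a run satisfying (B$_\theta$) with $u=0$, while $u_n\rightharpoonup0$ and $\|u_n\|\to1$.*

*In particular, in infinite dimensions and for $\alpha\ge0$, conditions (A1)–(A4) and (1.3) guarantee strong convergence if and only if $\alpha\le1$.*

*Proof.* (i) We follow the argument of [4, Theorem 5.1], using the weighted inequality
$$a\|p\|^2+b\|q\|^2\ge\frac{ab}{a+b}\|p+q\|^2\qquad(a,b>0).$$
Apply it with $p=r_n$ and $q=z_n-u$. By (3.3) and (B$_\theta$), for large $n$,
$$\|u_{n+1}-u\|^2\le(1-\zeta_n)\|u_n-u\|^2\le\exp(-\zeta_n)\|u_n-u\|^2,\qquad \zeta_n=\frac{2\nu\lambda_nc\theta_n}{\nu+2\lambda_nc\theta_n}. \tag{5.1}$$
Since $\{\theta_n\}$ is bounded and $\lambda_n\to\lambda>0$, we have $\sum\zeta_n=\infty$. Hence $u_n\to u$.

(ii) Define
$$g(t)=\frac1{(t+2)\log^2(t+2)}+\sum_{m\ge1}(\theta_m-\theta_{m+1})\Big(2-\frac t{\Lambda m}\Big)_+.$$
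The first term is a critical profile. The sum is nonnegative, convex and $(\theta_1/\Lambda)$-Lipschitz, and its integral is
$$2\Lambda\sum_mm(\theta_m-\theta_{m+1})=2\Lambda\sum_m\theta_m<\infty.$$
So $g$ is a critical profile. Since $t_n\le\Lambda n$, the terms with $m\ge n$ give $g(t_n)\ge\theta_n$.

Apply Theorem 4.3 with $\rho=1$. The resulting run has $u_n\rightharpoonup0$, $\|u_n\|\to1$, $G_n(0)\ge\theta_n$ and $\|z_n\|\le\|u_1\|$. Thus (B$_\theta$) holds with $c=\|u_1\|^{-2}$. $\square$

### 5.2 Sublinear convergence

For $0<\alpha\le1$, put $\Theta_n=n^{1-\alpha}/(1-\alpha)$ if $\alpha<1$ and $\Theta_n=\log n$ if $\alpha=1$.

**Theorem 5.2.** *Let $0<\alpha\le1$ and $c>0$.*

(i) *Let $F$ be Lipschitz and $u\in C$. If a run satisfies $\liminf n^\alpha G_n(u)/\|z_n-u\|^2\ge c$, then, with $\lambda=\lim\lambda_n$,*
$$\limsup_{n\to\infty}\frac{\log\|u_n-u\|}{\Theta_n}\le-\lambda c.$$

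(ii) *If $H$ is infinite-dimensional, there is a problem with constant $F$ and $S=S_D=\{0\}$ that has a run with*
$$\lim_{n\to\infty}\frac{n^\alpha G_n(0)}{\|z_n\|^2}=c,\qquad\lim_{n\to\infty}\frac{\log\|u_n\|}{\Theta_n}=-\lambda c.$$

*Proof.* (i) For each $c'\in(0,c)$, inequality (5.1) holds for large $n$ with $\theta_n=n^{-\alpha}$ and with $c'$ in place of $c$. Then $\zeta_n\sim2\lambda c'n^{-\alpha}$, so $\sum_{k\le n}\zeta_k\sim2\lambda c'\Theta_n$. Iterate (5.1), take logarithms, and let $c'\to c$.

(ii) Put
$$\vartheta(t)=c\Lambda^\alpha(1+t)^{-\alpha},\qquad R(t)=\exp\Big(-2\int_0^t\vartheta\Big),\qquad g=\vartheta R.$$
The function $g$ is positive, Lipschitz and log-convex, hence convex. Since $R'=-2g$ and $R(t)\to0$, it is a profile with $2\int_t^\infty g=R(t)$. Theorem 4.3 with $\rho=0$ gives a run with $\lambda=\Lambda$ and
$$\frac{G_n(0)}{\|z_n\|^2}=\vartheta(t_n),\qquad\log\|u_{n+1}\|=-\int_0^{t_n}\vartheta.$$
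Both limits follow from $t_n\sim\Lambda n$. $\square$

**Remark 5.1.** In place of $\lambda c$, the proof of [4, Theorem 5.1] gives $\tilde\lambda c/2$, where $\tilde\lambda\le\lambda$ is a lower bound for the step sizes. Theorem 5.2 shows that the form of those rates is correct and that $\lambda c$ is the best constant.

## 6 Examples

Throughout this section $H$ is infinite-dimensional.

**Example 6.1.** Let $a_n=n^{-\alpha}$ with $\alpha>1$. Theorem 4.4(i) gives an affine monotone problem and a run with $G_n(0)=n^{-\alpha}$ for all $n$ that converges weakly but not strongly to $0$. Since $\|u_n\|$ has a positive limit and $r_n\to0$, the quotient in (1.3) has a finite positive limit. By Theorem 4.2, no Lipschitz gradient of a convex function can produce such a run.

**Example 6.2.** The sequences $a_n=1/((n+1)\log^\beta(n+1))$ with $\beta>0$ are positive, decreasing and convex. Table 1 shows what Theorem 4.4 says about them.

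*Table 1. Can $\{a_n\}$ be realized without strong convergence?*

| Range of $\beta$ | Under (A1)–(A4) | Lipschitz gradients of convex functions |
|---|---|---|
| $0<\beta\le1$ | no | no |
| $1<\beta\le2$ | yes | yes, with $F$ constant |
| $\beta>2$ | yes, with $F$ affine and monotone | no |

In the first row, the sequence is not summable and so cannot occur as a gap relative to a Minty solution at all.

**Example 6.3.** Consider gradient flows $-\dot x(t)\in\partial f(x(t))$, where $f$ is proper, convex and lower semicontinuous and attains its minimum. *A profile $g$ is the excess energy $f(x(t))-\min f$ of such a flow that fails to converge strongly if and only if $\int_0^\infty\sqrt{-g'}=\infty$.*

For necessity, recall the energy identity $\frac d{dt}f(x(t))=-\|\dot x(t)\|^2$, valid almost everywhere [12]. If the integral is finite, the trajectory has finite length and converges strongly.

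For sufficiency, $g$ is critical by Lemma 2.2. Take $x$ and $w$ from the proof of Theorem 4.3 with $\rho=1$, and put
$$f(p)=\sup_{s\ge0}\langle w(s),p\rangle.$$
This function is convex and Lipschitz. Since $w(s)\to0$, we have $f\ge0=f(0)$. By (4.16), $f(x(t))=\langle w(t),x(t)\rangle=g(t)$. Hence $-\dot x(t)=w(t)\in\partial f(x(t))$ almost everywhere, while $x(t)\rightharpoonup0$ and $\|x(t)\|\to1$.

Siegel and Wojtowytsch [11] realize the $C^2$ profiles with $\int\sqrt{-g'}<\infty$ on the real line and show that a divergent integral is impossible in finite dimensions. Thus every profile that their criterion excludes belongs to a flow that converges only weakly. The function $f$ constructed here need not be differentiable.

## 7 Conclusion

In infinite dimensions, the growth condition of [4] cannot be extended to any exponent $\alpha>1$ or to any summable nonincreasing modulus, even for constant operators. For $0<\alpha\le1$, the optimal constant in the exponent of the rate is $\lambda c$.

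Among admissible gap sequences, summability is the only restriction on runs that fail to converge strongly under (A1)–(A4). For Lipschitz gradients of convex functions there is exactly one further restriction, the divergence of $\sum\sqrt{G_n/n}$. The classification is complete for constant operators. For other operators, gap sequences that are not admissible remain to be classified.
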